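\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\hFDP}{\widehat{\FDP}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{Dependency-Aware False Discovery Rate Control:\\
A Corrected Statement and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dependency-aware T-Rex selector of Machkour, Muma, and Palomar is designed
to control the false discovery rate (FDR) when predictors are correlated. The
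existing proofs of its guarantee use a super-martingale and optional stopping.
We show that the theorem is false as printed, that is, without hypotheses on
the data: in a Gaussian linear model with four predictors, the FDR can be
arbitrarily close to one. We then carry the assumptions of the ordinary T-Rex
theory over to the dependency-aware setting and prove the theorem under them in
three displayed lines. The proof keeps a term of the error estimator that the
earlier proofs discard, and a telescoping sum does the rest. It dispenses with
one of the original assumptions and bounds the false discovery proportion
itself, so it also covers arbitrary variable groups and data-driven
calibration. Examples show that none of the remaining conditions can be omitted.
\end{abstract}

\begin{IEEEkeywords}
T-Rex selector, false discovery rate, dependent variables, variable selection,
counterexample.
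\end{IEEEkeywords}

\section{Introduction}
In genomics, finance, and signal processing, a handful of relevant variables
must often be picked from thousands of correlated candidates. Each false
discovery costs a follow-up study, and so one asks for a bound on the expected
fraction of false discoveries, the false discovery rate (FDR).

When samples outnumber variables, such bounds are offered by procedures based
on $p$-values~\cite{bh,by} and by fixed-design knockoffs~\cite{bc}. In high
dimensions, the options include \textit{model-X} knockoffs~\cite{mx} and the
\textit{T-Rex} selector~\cite{trex}, in which the variables race against random
dummies. Machkour, Muma, and Palomar~\cite{da} added a penalty for correlated
variables and called the result \textit{T-Rex+DA}. Their main
result~\cite[Theorem~2]{da} asserts that it controls the FDR.\footnote{Statement
numbers and descriptions refer to the preprints listed in the references. We
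make no claim about the wording of the journal versions.}

Their proof combines a super-martingale lemma, optional stopping, an auxiliary
penalty, two monotonicity lemmas, and an expectation bound from~\cite{trex}.
The simplest version we know is that of~\cite[Theorem~1]{track}. It observes
that the penalty factor is at most one and thereby avoids the auxiliary penalty
and the monotonicity lemmas, but it keeps the other three ingredients. More
recent work transfers the guarantee of~\cite{trex} to virtual
dummies~\cite{virtual}, and reports simulations in which the FDR of
\textit{T-Rex+DA} grows with the dependence~\cite{adaptive}.

Theorem~2 of~\cite{da} lists no hypothesis on the data, although the results it
takes from~\cite{trex} rest on three. \emph{We do not prove that unconditional
statement, because it is false.} Our contributions are as follows:
\begin{enumerate}
\item We prove FDR control without martingales, under the dependency-aware
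forms of two of the three hypotheses and of the monotonicity of forward
selection (Theorem~\ref{thm:main}). No result of~\cite{da} or~\cite{trex} is
used.
\item We give cases in which less needs to be assumed, including the ordinary
\textit{T-Rex} selector (Corollary~\ref{cor:cases}), and we cover data-driven
calibration (Corollary~\ref{cor:calibration}).
\item We disprove the unconditional statement for the \textit{LARS} algorithm
(Theorem~\ref{thm:lars}). We also show that simply appending the three
hypotheses of~\cite{trex} does not repair it (Theorem~\ref{thm:sign}).
\end{enumerate}

Organization: Section~\ref{sec:framework} defines the selector.
Section~\ref{sec:main} states the assumptions and gives the proof.
Section~\ref{sec:counter} presents the counterexamples, and
Section~\ref{sec:conclusion} concludes. The appendix verifies the
counterexamples and is not needed for Section~\ref{sec:main}.

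\section{The T-Rex+DA Framework}
\label{sec:framework}
This section recalls the definitions of~\cite{da} in lighter notation.

\subsection{FDP and FDR}
Let $\bs X=[\bs x_1\cdots\bs x_p]\in\mathbb{R}^{n\times p}$ be a fixed predictor
matrix and $\bs y$ a random response. Let $\Z\subseteq\{1,\dots,p\}$ index the
null variables and put $p_0=|\Z|$. The false discovery proportion (FDP) of a
selected set $\hA$ is $|\hA\cap\Z|/(|\hA|\vee1)$, and the FDR is its
expectation.

\subsection{The Dependency-Aware T-Rex Selector}
Fix integers $1\le T\le L$. Each of $K$ independent experiments appends $L$
random dummy columns to $\bs X$ and runs a forward selector, such as
\textit{LARS}~\cite{lars}. Let $\C_k(t)$ be the set of original variables in the
model when experiment $k$ first contains $t$ dummies. The relative occurrences
are
\[
\Phi_t(j)=\frac1K\sum_{k=1}^K\mathbf{1}\{j\in\C_k(t)\},\qquad \Phi_0(j)=0.
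\]
As in the proof of~\cite[Theorem~1]{trex}, the limit $K\to\infty$ is taken by
substituting the almost sure limits
$\Phi_t(j)=\Prob(j\in\C_1(t)\mid\bs y)$. We call this case $K=\infty$.

Every variable $j$ has a group $\Gr(j)\subseteq\{1,\dots,p\}\setminus\{j\}$.
In~\cite{da}, the variables are clustered hierarchically by absolute
correlation, the dendrogram is cut at some level, and $\Gr(j)$ consists of the
other members of the cluster of $j$.

\begin{defn}[Penalized occurrences]
Put $\phi_t(j)=\Psi_t(j)\Phi_t(j)$, where $\Psi_t(j)=1/2$ if $\Gr(j)$ is empty
and otherwise
\begin{equation}
\Psi_t(j)=\Big(2-\min_{j'\in\Gr(j)}|\Phi_t(j)-\Phi_t(j')|\Big)^{-1}.
\label{eq:penalty}
\end{equation}
\end{defn}
Thus $\phi_t$ is the quantity $\Phi^{\mathrm{DA}}_{t,L}$ of~\cite{da}, and
$0\le\phi_t\le\Phi_t\le1$. One display in the proof of~\cite[Theorem~2]{da}
computes $\Psi_t$ from $\Phi_T$ for every $t$. We call that variant the
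\emph{terminal penalty}. Unless stated otherwise we use~\eqref{eq:penalty},
which appears to be the intended definition.

For a voting level $\nu\in[0.5,1]$ and a set $\mathcal S$ of variables, write
\begin{gather*}
\hA(\nu)=\{j:\phi_T(j)>\nu\},\qquad \hA^0(\nu)=\hA(\nu)\cap\Z,\\
V(\nu)=|\hA^0(\nu)|,\qquad
D_t(\mathcal S)=\sum_{j\in\mathcal S}\big(\phi_t(j)-\phi_{t-1}(j)\big).
\end{gather*}
Let $\FDP(\nu)$ be the FDP of $\hA(\nu)$.

\begin{defn}[FDP estimator]
Put $\hFDP(\nu)=\hV(\nu)/(|\hA(\nu)|\vee1)$, where
\begin{align}
\hV(\nu)&=\sum_{j\in\hA(\nu)}\big(1-\phi_T(j)\big)+\hV'(\nu),
\label{eq:Vhat}\\
\hV'(\nu)&=\sum_{t=1}^T a_t\,\frac{D_t(\hA(\nu))}{D_t(\hA(0.5))},
\label{eq:Vprime}
\end{align}
and $a_t=\big(p-\sum_{j=1}^p\phi_t(j)\big)/(L+1-t)$.
\end{defn}
A ratio with denominator zero is set to $1$, so that $\hV'(0.5)=\sum_t a_t$ as
in~\cite{da}. Any other nonnegative value would do in Section~\ref{sec:main}.

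The selector outputs $\hA(v)$, where
\begin{equation}
v=\inf\{\nu\in[0.5,1):\hFDP(\nu)\le\alpha\}.
\label{eq:v}
\end{equation}
If no level qualifies, then $v=1$ and nothing is selected. Otherwise the infimum
is attained, because $\hFDP$ is a right-continuous step function. Theorem~2
of~\cite{da} asserts that, as $K\to\infty$, this output has $\FDR\le\alpha$ for
all $T$, $L$, cut levels, and $\alpha\in[0,1]$.

\section{Main Theoretical Results}
\label{sec:main}
We first state the assumptions, then prove the theorem, and finally turn to
group design and calibration.

\subsection{Preliminaries for the FDR Control Theorem}
The guarantee for the ordinary selector~\cite[Theorem~1]{trex}, for which
$\phi=\Phi$, requires $\hV'(v)>0$ and the following hypotheses.
\begin{enumerate}
\item[H1)] The count $|\C_k(t)\cap\Z|$ is independent of $\bs y$. It has the law
of the number $N_t$ of nulls before the $t$th dummy in a uniformly random
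ordering of the nulls and dummies~\cite[Assumption~1, Corollary~1]{trex}.
\item[H2)] At every voting level, the number of selected nulls is stochastically
dominated by $N_T$~\cite[Assumption~2]{trex}.
\item[H3)] The value of~\eqref{eq:Vprime} is unchanged when it is computed from
the null variables alone~\cite[Assumption~3]{trex}.
\end{enumerate}
Put $c=p_0/(L+1)$. In a random ordering, a null is equally likely to fall in
each of the $L+1$ gaps formed by the dummies. For $K=\infty$, H1 therefore gives
\begin{equation}
\sum_{j\in\Z}\Phi_t(j)=\E[N_t]=tc\quad\text{almost surely}.
\label{eq:count}
\end{equation}
Moreover, $\Phi_t(j)$ is nondecreasing in $t$ for \textit{LARS}, the forward
selector used throughout~\cite{trex}, since it never drops a variable.

The paper~\cite{da} obtains its super-martingale lemma by replacing $\Phi$ with
$\phi$ in a proof from~\cite{trex}. We make the same replacement in the
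monotonicity property, in~\eqref{eq:count}, and in H3, and we relax the
equalities to inequalities. This gives our two assumptions. Neither H2 nor the
positivity of $\hV'$ is needed.

\begin{asm}[Null increments]
\label{asm:inc}
For $t=1,\dots,T$,
\begin{enumerate}
\item[(i)] $\phi_t(j)\ge\phi_{t-1}(j)$ for all $j\in\Z$, and
\item[(ii)] $D_t(\Z)\le c$.
\end{enumerate}
\end{asm}

\begin{asm}[Restriction to the nulls, at level $\nu$]
\label{asm:null}
With $a_t^0=\big(p_0-\sum_{j\in\Z}\phi_t(j)\big)/(L+1-t)$,
\begin{equation}
\hV'(\nu)\ge\sum_{t=1}^T a_t^0\,\frac{D_t(\hA^0(\nu))}{D_t(\hA^0(0.5))}.
\label{eq:null}
\end{equation}
\end{asm}
Equality in~\eqref{eq:null} is H3 for the penalized occurrences. At $\nu=0.5$
the inequality always holds, because $a_t\ge a_t^0$.

\subsection{Dependency-Aware FDR Control}
The idea is that each selected null $j$ adds $1-\phi_T(j)$ to the first term
of~\eqref{eq:Vhat} and at least $\phi_T(j)$ to the second, so it is counted in
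full.

\begin{thm}[FDP and FDR control]
\label{thm:main}
Let the groups and $K\le\infty$ be arbitrary. On every realization that
satisfies Assumption~\ref{asm:inc}, and Assumption~\ref{asm:null} at level
$\nu$,
\[
\FDP(\nu)\le\hFDP(\nu).
\]
In particular, let $\alpha\in[0,1]$ and suppose that the assumptions hold almost
surely at the level $v$ in~\eqref{eq:v}. Then $\FDP(v)\le\alpha$ almost surely,
and $\FDR\le\alpha$.
\end{thm}

\begin{proof}
Since $p_0=(L+1)c$, Assumption~\ref{asm:inc} gives
\[
a_t^0\ge\frac{p_0-tc}{L+1-t}=c\ge D_t(\hA^0(0.5))\ge D_t(\hA^0(\nu))\ge0.
\]
Hence the $t$th summand in~\eqref{eq:null} is at least $D_t(\hA^0(\nu))$, also
when its denominator vanishes. Summing over $t$ and telescoping,
\begin{equation}
\hV'(\nu)\ge\sum_{t=1}^T D_t(\hA^0(\nu))=\sum_{j\in\hA^0(\nu)}\phi_T(j).
\label{eq:key}
\end{equation}
Insert this in~\eqref{eq:Vhat} and drop the nonnegative terms of the active
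variables:
\[
\hV(\nu)\ge\sum_{j\in\hA^0(\nu)}\big(1-\phi_T(j)+\phi_T(j)\big)=V(\nu).
\]
Division by $|\hA(\nu)|\vee1$ proves the first claim. At the level $v$, either
$\hFDP(v)\le\alpha$ or nothing is selected, which proves the second.
\end{proof}

The identity $(p_0-tc)/(L+1-t)=c$ is from the proof of~\cite[Theorem~1]{trex},
and bounding false selections through the total selection frequency of the nulls
is familiar from stability selection~\cite{stab}. The new step is to keep the
first term of~\eqref{eq:Vhat}. The proofs in~\cite{trex,da,track} discard it at
the outset and must then bound $\E[V(v)/\hV'(v)]$ at a random level, which is
where the martingale enters.

The proof uses nothing about the penalty beyond $\phi_0=0$ and $\phi_T\le1$. It
therefore applies equally with the terminal penalty or with no penalty. In
several cases the original hypothesis H1 can take the place of
Assumption~\ref{asm:inc}.

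\begin{cor}[Control under H1]
\label{cor:cases}
Let $K=\infty$. Suppose that H1 holds and that Assumption~\ref{asm:null} holds
almost surely at $v$. Then $\FDP(v)\le\alpha$ almost surely in each of the
following cases:
\begin{enumerate}
\item[(a)] $T=1$.
\item[(b)] The forward selector never drops a variable, and the penalty is
terminal or absent.
\item[(c)] Whenever $V(v)>0$, the shares $r_t=D_t(\hA^0(v))/D_t(\hA^0(0.5))$
have nonzero denominators and satisfy $r_1\ge\dots\ge r_T\ge0$.
\end{enumerate}
\end{cor}

\begin{proof}
In cases (a) and (b), $0\le\phi_t-\phi_{t-1}\le\Phi_t-\Phi_{t-1}$,
so~\eqref{eq:count} implies Assumption~\ref{asm:inc}. In case (c),
$\phi\le\Phi$ and~\eqref{eq:count} give $a_t^0\ge c$ and
$g_t:=tc-\sum_{j\in\hA^0(0.5)}\phi_t(j)\ge0$. With $r_{T+1}=0$, summation by
parts yields
\begin{align*}
\hV'(v)-\sum_{t=1}^T D_t(\hA^0(v))
&\ge\sum_{t=1}^T r_t(g_t-g_{t-1})\\
&=\sum_{t=1}^T(r_t-r_{t+1})g_t\ge0.
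\end{align*}
This is~\eqref{eq:key}, and the proof ends as before.
\end{proof}

Case (b) contains~\cite[Theorem~1]{trex} for \textit{LARS}, without H2.
Case (c) includes proportional shares $r_t=V(v)/V(0.5)$.

\begin{rmk}
That these assumptions imply an almost sure bound shows how strong they are. If
all variables are null and $\alpha<1$, they force the output to be empty. They
should be read as idealizations. For an arbitrary data model,
Theorem~\ref{thm:main} still gives $\FDR\le\alpha+\Prob(F)$, where $F$ is the
event that an assumption fails at $v$.
\end{rmk}

\subsection{General Group Design and Calibration}
Theorem~3 of~\cite{da} requires the groups to be nested as the cut level varies,
and Algorithm~1 of~\cite{da} chooses the parameters from the data. A bound that
holds for each realization needs no nestedness and is unaffected by such a
choice.

\begin{cor}[Data-driven calibration]
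\label{cor:calibration}
Let $T$, $L$, $\nu$, and the groups be chosen by any measurable rule. If, almost
surely, the chosen values satisfy Assumptions~\ref{asm:inc} and~\ref{asm:null}
and $\hFDP(\nu)\le\alpha$, then $\FDR\le\alpha$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to the chosen values on each realization and take
expectations.
\end{proof}

\section{Counterexamples}
\label{sec:counter}
The first example disproves~\cite[Theorem~2]{da} as printed. It extends by one
column a design that Zhao and Yu~\cite{zy} used to illustrate inconsistent
selection by the \textit{Lasso}.

\begin{thm}[Failure without assumptions]
\label{thm:lars}
Let $\alpha,\delta\in(0,1)$. There are a Gaussian linear model with four
linearly independent predictors, a dendrogram cut, and a number $L$ such that
\textit{T-Rex+DA} with \textit{LARS}, Gaussian dummies, and $T=1$ has
$\FDR\ge1-\delta$ for every $K\le\infty$.
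\end{thm}

\begin{proof}
See Appendix~\ref{app:lars}.
\end{proof}

One might try to repair the statement by appending H1--H3. By
Corollary~\ref{cor:cases}, this works for $T=1$, and for \textit{LARS} with the
terminal penalty. For the penalty~\eqref{eq:penalty}, it can fail at $T=2$.

\begin{thm}[Failure under H1--H3 alone]
\label{thm:sign}
Let $T=2$, $L=3$, $K=\infty$, and $\alpha=0.2$. There are a Gaussian linear
model, a dendrogram cut, and a forward selector that never drops a variable,
such that H1 holds, H2 and H3 hold with and without the penalty, and
$\hV'(v)>0$, but $\FDR=1/2$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:sign}.
\end{proof}

The forward selector in Theorem~\ref{thm:sign} is artificial. Its purpose is to
show that no proof can proceed from H1--H3 alone.

\begin{rmk}[Each condition is needed]
On the realizations that produce the errors in Theorem~\ref{thm:lars}, only
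Assumption~\ref{asm:inc}(ii) fails. In Theorem~\ref{thm:sign}, only
Assumption~\ref{asm:inc}(i) fails. For Assumption~\ref{asm:null}, take $T=1$ and
$p_0=L+1$. Let one null have $\phi_1=1$, the other nulls $\phi_1=0$, and $L-1$
active variables $\phi_1=0.6$. Then Assumption~\ref{asm:inc} holds and
$\FDP(0.6)=1$, while $\hFDP(0.6)\le2/(0.4+0.6L)$ tends to zero as $L$ grows.
\end{rmk}

\section{Conclusion}
\label{sec:conclusion}
The FDR guarantee of \textit{T-Rex+DA} does not hold unconditionally. Under
Assumptions~\ref{asm:inc} and~\ref{asm:null}, it follows from a telescoping sum,
because the estimator counts every selected null at least once. The same
argument bounds the FDP and covers all group designs and calibration rules. We
have not determined for which correlated designs these assumptions hold with
high probability.

\appendices
\section{Proofs for the Counterexamples}

\subsection{Proof of Theorem~\ref{thm:lars}}
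\label{app:lars}
Let $\bs e_1,\dots,\bs e_n$ be the standard basis of $\mathbb{R}^n$ and put
\begin{gather*}
\bs x_1=\bs e_1,\qquad \bs x_2=\bs e_2,\\
\bs x_3=\tfrac13(2\bs e_1+2\bs e_2+\bs e_3),\qquad
\bs x_4=\tfrac15(4\bs x_3+3\bs e_4),\\
\bs y=\bs x_1+\bs x_2+\bs\epsilon,\qquad
\bs\epsilon\sim\mathcal N(\bs0,\bs I/n).
\end{gather*}
The columns have unit norm and $\Z=\{3,4\}$. The standardized dummies are
$\bs z_l=\bs h_l/\|\bs h_l\|$, with independent standard Gaussian vectors
$\bs h_l$. (If the data are also centered, use the same construction in the
hyperplane of centered vectors in $\mathbb{R}^{n+1}$.) The pair $\{3,4\}$ has
correlation $4/5$, and all other correlations lie in $[0,2/3]$. Cutting the
dendrogram after the first merge gives the clusters $\{1\}$, $\{2\}$, $\{3,4\}$.
Write $\C=\C_1(1)$. In the first two steps, $L$ is fixed and $n\to\infty$.

\emph{Step 1: Variable 3 is included.} In probability,
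$\bs X^\top\bs y\to(1,1,4/3,16/15)^\top$ and $\bs z_l^\top\bs y\to0$. So
$\bs x_3$ enters first with probability tending to one, and
$\Prob(3\notin\C)\to0$.

\emph{Step 2: Variable 4 is rarely included.} Suppose that $4\in\C$, and
consider the moment at which $\bs x_4$ enters. The current fit lies in
$U=\operatorname{span}(\bs e_1,\bs e_2,\bs e_3)$. The residual is therefore
$\bs s+\bs w$, where $\bs s\in U$ and $\bs w$ is the projection of $\bs\epsilon$
onto $U^\perp$. By the entry rule of \textit{LARS}, no column has a larger
absolute inner product with the residual than
$\lambda=|\bs x_4^\top(\bs s+\bs w)|$. Hence
$\lambda\le\frac45\lambda+\frac35|\epsilon_4|$, that is,
$\lambda\le3|\epsilon_4|$. Also $|s_1|,|s_2|\le\lambda$ and
$|2s_1+2s_2+s_3|\le3\lambda$, so $|s_3|\le7\lambda$ and $\|\bs s\|\le8\lambda$.

With probability tending to one, the projection of every $\bs z_l$ onto $U$ has
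norm at most $1/8$. On that event, $4\in\C$ implies
\[
|\bs z_l^\top\bs w|\le\lambda+|\bs z_l^\top\bs s|\le2\lambda\le6|\epsilon_4|,
\qquad l=1,\dots,L.
\]
The variables $G_0=\sqrt n\,\epsilon_4$ and $G_l=\bs h_l^\top\bs w/\|\bs w\|$
are independent and standard normal. Moreover,
$\sqrt n\,\bs z_l^\top\bs w=G_l\sqrt n\,\|\bs w\|/\|\bs h_l\|$, and the factor
multiplying $G_l$ tends to one in probability. Thus
\[
\limsup_{n\to\infty}\Prob(4\in\C)\le
\Prob\Big(\max_{1\le l\le L}|G_l|\le6|G_0|\Big).
\]
The right-hand side tends to zero as $L\to\infty$.

\emph{Step 3: The output is $\{3\}$.} Choose $L\ge8/\alpha$ and then $n$ such
that $\Prob(3\notin\C)+\Prob(4\in\C)\le\alpha\delta/4$. For every $K$, the
left-hand side is the mean of $\xi=1-\Phi_1(3)+\Phi_1(4)\ge0$. By Markov's
inequality, $\xi<\alpha/4$ with probability at least $1-\delta$. On this event,
\[
\phi_1(3)=\frac{\Phi_1(3)}{1+\xi}\ge1-2\xi>\frac12,\qquad
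\phi_1(4)\le\xi<\frac12.
\]
Variables 1 and 2 have empty groups, so $\phi_1(1),\phi_1(2)\le1/2$. Therefore
$\hA(0.5)=\{3\}$ and $\hFDP(0.5)\le2\xi+4/L\le\alpha$. It follows that $v=0.5$
and $\FDP(v)=1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sign}}
\label{app:sign}
Let $p=p_0=128<n$ and $\bs y\sim\mathcal N(\bs0,\bs I)$. Choose standardized
columns with correlation $0.9$ for the pair $\{1,128\}$, $0.8$ for the pair
$\{2,64\}$, and zero otherwise. Cut the dendrogram after these two merges.

The forward selector orders all $131$ columns as follows. The three dummies take
uniformly random positions, independently of $\bs y$. The original variables
fill the other positions in the order $1,\dots,128$ if $y_1>0$, and in uniformly
random order if $y_1\le0$. Then H1 holds by construction, and H3 holds because
every variable is null.

If $y_1\le0$, then $\Phi_2(j)=1/2$ for all $j$. Nothing is selected, and
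$\hV'(v)=a_1+a_2>0$. Now let $y_1>0$. Variable $j$ precedes the $t$th dummy
exactly when the first $j+t-1$ positions contain at most $t-1$ dummies. Counting
the dummy positions gives, with $M=129\cdot130\cdot131$,
\begin{align*}
\Phi_1(j)&=(129-j)(130-j)(131-j)/M,\\
\Phi_2(j)&=(129-j)(130-j)(131+2j)/M.
\end{align*}
Here $\Phi_2(j)=\Prob(N_2\ge j)$ exceeds $1/2$ exactly for $j\le64$. Without the
penalty, the number of selected nulls at level $0.5$ is thus $64$ or $0$, each
with probability $1/2$. Since $\Prob(N_2\ge64)>1/2$, it is stochastically
dominated by $N_2$. A higher level or the penalty can only lower this number, so
H2 holds.

\begin{table}[t]
\centering
\caption{Occurrences of the paired variables when $y_1>0$,
rounded to six decimals.}
\label{tab:values}
\begin{tabular}{rcccc}
\toprule
$j$ & $\Phi_1(j)$ & $\Phi_2(j)$ & $\phi_1(j)$ & $\phi_2(j)$\\
\midrule
1   & 0.977099 & 0.999648 & 0.955221 & 0.998944\\
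128 & 0.000003 & 0.000352 & 0.000003 & 0.000352\\
2   & 0.954551 & 0.998949 & 0.811496 & 0.662951\\
64  & 0.130836 & 0.505770 & 0.111228 & 0.335653\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:values} lists the four paired variables. All others have
$\phi_t=\Phi_t/2$, so $\hA(0.5)=\{1,2\}$. From $\sum_j\Phi_t(j)=32t$ we get
$\sum_j\phi_1(j)\approx16.8467$ and $\sum_j\phi_2(j)\approx32.7455$, and hence
$a_1\approx37.051$ and $a_2\approx47.627$.

For $\nu<\phi_2(2)$ we have $\hFDP(\nu)\ge(a_1+a_2)/2>1$. At $\nu=\phi_2(2)$,
only variable 1 is selected, and the two ratios in~\eqref{eq:Vprime} are
\[
\frac{D_1(\{1\})}{D_1(\{1,2\})}\approx0.5407,\qquad
\frac{D_2(\{1\})}{D_2(\{1,2\})}\approx-0.4171.
\]
All values are correct to the digits shown, which gives $0.16<\hV'(\nu)<0.18$
and $\hFDP(\nu)=1-\phi_2(1)+\hV'(\nu)<0.19$. So $v=\phi_2(2)$ and $\FDP(v)=1$
whenever $y_1>0$. Therefore $\FDR=1/2$. \hfill$\square$

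In this example $\E[V(v)/\hV'(v)]>2$, whereas $\E[V(0.5)/\hV'(0.5)]<0.02$. The
step of the proof in~\cite{da} that fails is thus the optional stopping
inequality, which would bound the first expectation by the second.

\end{document}
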